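# The PRP–LS Conjugate Gradient Family beyond the Step Bound 2/L at a Hypersurface of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Zhang and Shi joined the Polak–Ribière–Polyak (PRP) and Liu–Storey (LS) methods by a parameter $u\in[0,1]$ and paired this family with a closed-form trial step. We study how large that step can be, without a line search, when the minimizers form a hypersurface on which the Hessian has rank one. Let $h>1$ be the step parameter times the nonzero Hessian eigenvalue, and let the first direction be random. For quadratics of this kind we find the almost sure rate in closed form. It equals $h/4$ for LS, which therefore converges for $1<h<4$, up to twice the classical limit, and diverges for $h>4$. It equals $uh/4$ whenever $uh\ge2$, so intermediate members can converge where both PRP and LS diverge. For smooth nonquadratic functions the same rate gives local convergence or growth, with probability tending to one as the initial point approaches a minimizer. In a convex example, convergence at this rate also occurs with the usual first direction, from a set of initial points of positive measure.

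**Key words.** Unconstrained optimization; Conjugate gradient method; Closed-form step size; Stability threshold; Blaschke product

## 1 Introduction

We are concerned with the problem
$$\min f(x),\quad x\in R^n,\ n\ge2, \tag{1.1}$$
where $f$ has gradient $g$. Write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. In [1], Hu, Zhang and Shi studied the methods
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\frac{g_{k+1}^Ty_k}{D_k}d_k,\qquad D_k=(1-u)\|g_k\|^2-ug_k^Td_k. \tag{1.2}$$
The choices $u=0$ and $u=1$ give PRP and LS. Their Armijo-type search, which builds on Grippo and Lucidi [2] and Shi and Shen [3], first tries
$$\alpha_k=t\,\frac{D_k}{\|d_k\|^2}. \tag{1.3}$$
Here $t=(1-c)/L_k$, $c\in(\frac12,1)$, and $L_k\ge L_0$ estimates the Lipschitz constant $L$ of $g$. Their descent proof uses $L_k\ge L$, so that $tL<\frac12$. If $L_0\ge L$, two of their three estimates are constant, and the first trial step is always accepted (Lemma 2.1). We therefore take (1.3) with a fixed $t$ and ask how far $t$ can be increased.

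Sun and Zhang [4] and Chen and Sun [5] analyzed conjugate gradient methods with steps of the type $-\theta g_k^Td_k/(L\|d_k\|^2)$, $\theta<1$. In [6], Labat and Idier obtained $\liminf\|g_k\|=0$ for the directions (1.2) with every $\theta\in(0,2)$. For LS their step is (1.3) with $\theta=tL$. This is the largest range known to us, and it cannot be enlarged over all functions.

We show that the limit is different for typical runs on functions $f=\frac12F^2$, where $F$ is scalar and $\nabla F\ne0$. This is the codimension-one least squares problem used in [7] to study gradient descent with large steps. At a minimizer put $h=t\|\nabla F\|^2$. Gradient descent with step $t$ is linearly unstable there when $h>2$. For $h>1$ and a random first direction, the rate of (1.2)–(1.3) turns out to be
$$\rho(u,h)=\frac1{4h}\left|\sqrt A+\sqrt{A-uh^2}\right|^2,\qquad A=h-1+\frac{uh}2+\sqrt{(h-1)^2+\frac{u^2h^2}4}, \tag{1.4}$$
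where $\sqrt{A-uh^2}$ may be imaginary. In particular,
$$\rho(0,h)=\frac{2(h-1)}h,\qquad \rho(1,h)=\frac h4,\qquad \rho(u,h)=\frac{uh}4\ \text{ if } uh^2\ge 2h-1. \tag{1.5}$$
Thus the supremum of the values of $h$ with $\rho<1$ is $2$ for PRP, $4$ for LS, and $4/u$ for $0<u<1$. The reason is that the search direction follows an expanding map of the circle, and only the average effect of the steps matters.

Ergodic averages were used to compute rates of optimization algorithms by Pronzato, Wynn and Zhigljavsky [8]. The principle that a negative transverse Lyapunov exponent gives a basin of positive measure goes back to [9]. Chemnitz and Engel [10] proved a criterion of this kind for stochastic gradient descent. Our iteration is deterministic after the first direction, and its exponent can be computed exactly.

## 2 The closed-form step

Our main results use the following hypothesis.

**Assumption A:**

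(a) Near a point $x^*$ we have $f=\frac12F^2$, where $F\in C^\infty$, $F(x^*)=0$, and $a=\nabla F$ does not vanish.

(b) The function $h(x)=t\|a(x)\|^2$ satisfies $h(x^*)>1$.

We write $\nu=a/\|a\|$. Note that $\|a(x^*)\|^2$ is the only nonzero eigenvalue of $\nabla^2f(x^*)$.

**Algorithm:**

Step 0: Fix $u\in[0,1]$ and $t>0$. Choose $x_0$ and $d_0$, and put $k=0$.

Step 1: Terminate if $g_k=0$. Otherwise, report a breakdown if $d_k=0$ or $D_k=0$.

Step 2: Compute $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3).

Step 3: Increase $k$ by one and return to Step 1.

The step $\alpha_k$ may be negative, and $f(x_k)$ need not decrease. We call $d_0$ *random* if it is uniformly distributed on the sphere of radius $\|g_0\|$. Since $s_k/\|s_k\|^2=d_k/(tD_k)$, every member of the family satisfies
$$d_{k+1}=-g_{k+1}+t\,\frac{g_{k+1}^Ty_k}{\|s_k\|^2}\,s_k. \tag{2.1}$$

For comparison, we first record the elementary worst-case limit.

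**Lemma 2.1.** *Let $f$ be bounded below, let $g$ be $L$-Lipschitz on $R^n$, and let $d_0=-g_0$. Put $h_u=4/(3+\sqrt{9-8u})$.*

*(i) If $tL<h_u$, the algorithm terminates at a stationary point or $g_k\to0$. If $tL<\frac12$, then also $f(x_{k+1})\le f(x_k)+\frac12\alpha_kg_k^Td_k$.*

*(ii) If $u<1$ and $tL\ge h_u$, or if $u=1$ and $tL\ge2$, there is such an $f$ on which the algorithm fails to converge from every nonoptimal $x_0$.*

**Proof.** (i) Put $h=tL<1$. By (2.1), $\|d_k+g_k\|\le h\|g_k\|$. Hence $-g_k^Td_k$ and $D_k$ are at least $(1-h)\|g_k\|^2$, and $D_k/(-g_k^Td_k)\le(1-uh)/(1-h)$. The Lipschitz condition gives
$$f(x_{k+1})\le f(x_k)+\Big(1-\frac{h(1-uh)}{2(1-h)}\Big)\alpha_kg_k^Td_k,\qquad -\alpha_kg_k^Td_k\ge t\frac{(1-h)^2}{(1+h)^2}\|g_k\|^2.$$
The bracket is positive for $h<h_u$ and exceeds $\frac12$ for $h<\frac12$. Summing over $k$ gives $g_k\to0$.

(ii) Take $f=\frac h{2t}\|x\|^2$, with $h=h_u$ if $u<1$ and $h=2$ if $u=1$. Then $x_1=(1-h)x_0\neq0$. For $k\ge1$ we get $d_k=-(1-h)g_k$ and $x_{k+1}=\big(1-\frac{h(1-uh)}{1-h}\big)x_k=-x_k$. ∎

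For $h>1$ put $b=1-2/h\in(-1,1)$, $\zeta=e^{2i\theta}$ and $v=\cos^2\theta$. Define
$$T_h(\theta)=2\theta+\arg(1+b\bar\zeta),\qquad Q_h(\theta)=1-\frac{h(1-hv)(1-uhv)}{1+h(h-2)v}.$$
Then $T_h$ is a continuous argument of $\zeta+b$, and
$$T_h'(\theta)=1+\frac{1-b^2}{|\zeta+b|^2}>1,\qquad e^{2iT_h(\theta)}=B(\zeta):=\zeta\,\frac{\zeta+b}{1+b\zeta}. \tag{2.2}$$
The Blaschke product $B$ vanishes at $0$, so all its positive powers have mean zero on the unit circle. This gives the classical fact that $B$ preserves the uniform measure. Below, $T_h^j$ and $B^j$ denote iterates.

**Lemma 2.2.** *Let $f=\frac12F^2$ with $F$ affine and $h>1$. Suppose that $s_{k-1}\neq0$ is parallel to $e=\nu\cos\theta+\omega\sin\theta$, where $\omega\perp\nu$ is a unit vector. If $F(x_k)\ne0$ and $uh\cos^2\theta\ne1$, then iteration $k$ does not break down, and*
$$s_k\ \parallel\ \nu\cos T_h(\theta)+\omega\sin T_h(\theta),\qquad F(x_{k+1})=Q_h(\theta)F(x_k),\qquad \|s_k\|\le C|F(x_k)|,$$
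*where $C$ is independent of $k$ and $\theta$.*

**Proof.** We have $g_k=F(x_k)a$ and $y_{k-1}=aa^Ts_{k-1}$. By (2.1), $d_k=-F(x_k)\|a\|w$ with $w=\nu-h\cos\theta\,e$. Identifying $\nu$ with $1$ and $\omega$ with $i$, we find
$$w=-\tfrac h2(\zeta+b)\neq0,\qquad \nu^Tw=1-hv,\qquad \|w\|^2=1+h(h-2)v.$$
Thus $D_k=(1-uhv)\|g_k\|^2$ and $s_k=-tF(x_k)\|a\|(1-uhv)w/\|w\|^2$. The claims follow from this and $F(x_{k+1})=F(x_k)+a^Ts_k$. ∎

**Lemma 2.3.** *The mean of $\log|Q_h|$ is $\log\rho(u,h)$, and (1.5) holds. Put $\varphi_h=\log|Q_h|-\log\rho(u,h)$. For $h$ in a compact interval $H\subset(1,\infty)$ and all $m\ge1$,*
$$\frac1{2\pi}\int_0^{2\pi}\Big(\sum_{j=0}^{m-1}\varphi_h(T_h^j\theta)\Big)^2d\theta\le C_Hm^{7/4}. \tag{2.3}$$

**Proof.** The number $A$ solves $A^2-(2h-2+uh)A+uh(h-1)=0$. Therefore
$$Q_h=\frac{1-h+h(2h-2+uh)v-uh^3v^2}{1+h(h-2)v}=\frac{\big(hv-\frac{h-1}A\big)(A-uh^2v)}{1+h(h-2)v}. \tag{2.4}$$
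Each of the three factors on the right has the form $l_0\sin^2\theta+l_1\cos^2\theta$ with real $l_0,l_1$. This is the product of the two numbers $\sqrt{l_1}\cos\theta\pm i\sqrt{l_0}\sin\theta$, where we use principal roots. Its modulus is thus
$$\tfrac14\big|\sqrt{l_0}+\sqrt{l_1}\big|^2\,|1-\lambda\zeta|\,|1-\bar\lambda\zeta|,\qquad \lambda=\frac{\sqrt{l_0}-\sqrt{l_1}}{\sqrt{l_0}+\sqrt{l_1}},\quad|\lambda|\le1.$$
For the first factor $l_0<0<l_1$, because $A\ge2(h-1)$, so the leading constant is $h/4$. For the second it is $\frac14|\sqrt A+\sqrt{A-uh^2}|^2$, and for the denominator it is $h^2/4$. These constants combine to $\rho(u,h)$. Expanding the six remaining logarithms gives, in $L^2$,
$$\varphi_h=\operatorname{Re}\sum_{l\ge1}c_l\zeta^l,\qquad |c_l|\le6/l.$$
In particular $\varphi_h$ has mean zero.

At $v=1$ the numerator in (2.4) is $(h-1)(2h-1-uh^2)$. So $A\le uh^2$ exactly when $uh^2\ge2h-1$, and then $\rho=uh/4$. This includes $u=1$. For $u=0$ we have $A=2h-2$, which completes (1.5).

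To prove (2.3), let $J\ge2$ and $\Phi_J=\sum_{l\le J}c_l\zeta^l$. Then $\|\varphi_h-\operatorname{Re}\Phi_J\|_{L^2}\le6J^{-1/2}$. For $|\zeta|\le1-1/J$,
$$|B(\zeta)|\le|\zeta|\frac{|\zeta|+|b|}{1+|b||\zeta|}\le\Big(1-\frac{b_0}J\Big)|\zeta|,\qquad b_0=\min_{h\in H}\frac{1-|b|}2.$$
Hence $|\Phi_J\circ B^j|\le6Je^{-b_0j/J}$ on that disc. By Cauchy's estimate, the Taylor coefficients of $\Phi_J\circ B^j$ of order at most $J$ are bounded by $24Je^{-b_0j/J}$. Parseval's identity and the invariance of the uniform measure now give
$$\Big|\int_0^{2\pi}\varphi_h\cdot(\varphi_h\circ T_h^j)\,d\theta\Big|\le C\big(J^{-1/2}+J^2e^{-b_0j/J}\big).$$
With $J=2+\lfloor\sqrt j\rfloor$ this is $O((1+j)^{-1/4})$. Expanding the square in (2.3) finishes the proof. ∎

The next lemma carries this rate over to nonlinear $F$.

**Lemma 2.4.** *Let Assumption A hold, let $d_0$ be random, and fix $\eta>0$. Let $x_0$ be sufficiently close to $x^*$, with $F(x_0)\ne0$. Put*
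$$N=-\log|F(x_0)|,\qquad N_k=N+k,\qquad \epsilon_k=e^{-\eta N_k}.$$
*With probability at least $1-CN^{-1/80}$ there is a point $\bar x$ with the following property. For every $k\ge0$, if the iterates $x_j$, $j<k$, exist and satisfy $|F(x_j)|\le\epsilon_j^4$, then $x_k$ exists and*
$$\|x_k-\bar x\|\le C\epsilon_k,\qquad \Big|\log|F(x_k)|+N-k\log\rho(u,h(\bar x))\Big|\le N_k^{19/20}. \tag{2.5}$$
*The constant $C$ does not depend on $x_0$ or $k$.*

**Proof.** Throughout, $N$ is as large as needed. Fix a small closed ball $U$ about $x^*$ with $h(U)$ contained in a compact interval $H\subset(1,\infty)$.

*Part 1: coordinates.* Choose smooth orthogonal matrices $R(x)$ with first column $\nu(x)$. Describe the state at iteration $k\ge1$ by $x=x_k$, $p=F(x_k)$ and
$$s_{k-1}=\sigma e,\qquad e=R(x)(\cos\theta,\ \omega\sin\theta),\qquad \sigma,\theta\in R,\quad \omega\in S^{n-2}.$$
Since $\nabla^2f=aa^T+F\nabla^2F$, we have $y_{k-1}=\sigma Me$, where $M=aa^T+p\nabla^2F(x)+\sigma M_1(x,\sigma,e)$ and $M_1$ is smooth. By (2.1),
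$$d_k=-p\|a\|w,\qquad w=\nu-t(\nu^TMe)e,\qquad s_k=-tp\|a\|\frac{1-u+u\nu^Tw}{\|w\|^2}\,w.$$
The next state is
$$x^+=x+s_k,\qquad e^+=-\frac w{\|w\|},\qquad \sigma^+=s_k^Te^+,\qquad p^+=p+\int_0^1a(x+\xi s_k)^Ts_k\,d\xi=:p\hat Q.$$

We now regard $p$ as a variable independent of $x$. For small $p$ and $\sigma$, the functions $x^+,e^+,\sigma^+,\hat Q$ are smooth, and $\sigma^+$ vanishes when $p=0$. At $p=\sigma=0$, the computation of Lemma 2.2 with $h=h(x)$ gives
$$x^+=x,\qquad \hat Q=Q_h(\theta),\qquad e^+=R(x)(\cos T_h(\theta),\ \omega\sin T_h(\theta)). \tag{2.6}$$

The angles to be avoided are the zeros of
$$\Gamma_h(\theta)=Q_h(\theta)\,(1-uh\cos^2\theta)\,\sin T_h(\theta).$$
Where $|\Gamma_h|\ge\mu$, each of its three factors has modulus at least $\mu/C$. If also $(|p|+|\sigma|)/\mu$ is small, then $1-u+u\nu^Tw\ne0$ and $\hat Q/Q_h>0$. Moreover, $R(x^+)^Te^+$ has polar coordinates $(\theta^+,\omega^+)$ near $(T_h(\theta),\omega)$, and the polar chart has derivatives $O(\mu^{-3})$ up to order three.

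Iteration $0$ has the same form. Write $d_0=-p\|a\|e$ with $e$ uniform on the unit sphere, and take $w=e^+=e$. The functions $T_h(\theta)$, $1-uh\cos^2\theta$ and $Q_h(\theta)$ are then replaced by
$$\theta,\qquad 1-u+u\cos\theta,\qquad 1-h\cos\theta\,(1-u+u\cos\theta).$$
This replacement is understood whenever $k=0$.

Note that $\sin T_h(\theta)=\sin2\theta/|\zeta+b|$. So, up to a factor bounded above and below, $|\Gamma_h|$ is the modulus of a polynomial of degree at most $8$ in $\zeta$ (in $e^{i\theta}$ if $k=0$). For fixed $u$, its leading coefficient is bounded away from zero on $H$. Factoring it gives
$$\operatorname{meas}\{\theta\in[0,2\pi]:|\Gamma_h(\theta)|\le\mu\}\le C\mu^{1/8}\qquad(0<\mu\le1). \tag{2.7}$$

In polar coordinates the uniform measure on the sphere has the bounded density $C|\sin\theta|^{n-2}$. It therefore suffices to fix $\omega_0$, take $\theta_0$ uniform in $[0,2\pi]$, and obtain bounds uniform in $\omega_0$. We express $\omega$ in a chart centred at $\omega_0$. For $n=2$, $\omega$ is constant.

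*Part 2: a truncated iteration.* At time $k$ substitute $\sigma=\epsilon_k^2\tau$ and $p=\operatorname{Re}\exp\ell$, where $\ell$ is complex so that $p$ can change sign. Put $z=(x,\omega)$ and $\mu_k=N_k^{-16}$. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. With $h=h(x)$, define
$$G_k=\big(1-\chi(|\Gamma_h|/\mu_k)\big)\log Q_h,\qquad \chi_k=\big(1-\chi(|\Gamma_h|/\mu_k)\big)\,\chi\big(|\exp\ell|/\epsilon_k^4\big).$$
Here $\log Q=\log|Q|+i\pi$ for $Q<0$, and products with a vanishing cutoff are zero. Starting from $\tau_0=0$ and $\ell_0=\log F(x_0)$, iterate
$$\begin{aligned}
\theta_{k+1}&=T_h(\theta_k)+\chi_k\,(\theta^+-T_h(\theta_k)),& z_{k+1}&=z_k+\chi_k\,(z^+-z_k),\\
\ell_{k+1}&=\ell_k+G_k+\chi_k\log(\hat Q/Q_h),& \tau_{k+1}&=\chi_k\,\sigma^+/\epsilon_{k+1}^2.
\end{aligned} \tag{2.8}$$
As long as $\chi_k=1$, this is the Algorithm, no breakdown occurs, and $\exp\ell_k=F(x_k)$. Until the end of the proof, all sequences refer to (2.8).

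Consider the region $x\in U$, $|\tau|\le1$. On the support of $\chi_k$, the functions $p$ and $\sigma$ have $C^2$ norms $O(\epsilon_k^4)$ and $O(\epsilon_k^2)$ in the variables $(\theta,z,\tau,\ell)$. By (2.6), each of the four terms containing $\chi_k$ has $C^2$ norm at most $C\mu_k^{-C}\epsilon_k^2\le\epsilon_k$. The function $G_k$ depends only on $(\theta,x)$, and its $C^2$ norm is at most $N_k^{K-1}$ for a fixed $K$.

Consequently the orbit stays in this region for every $\theta_0$. The points $x_k$ converge to some $\bar x$, with $\|x_k-\bar x\|\le C\epsilon_k$.

*Part 3: distortion.* We adapt the usual distortion estimate for expanding maps. Choose $\Lambda>1$ and $C_1$ with $T_h'\ge\Lambda^3$ and $|T_h'|,|T_h''|\le C_1-1$ on $H$. Put $\kappa=(\Lambda^{-1}-\Lambda^{-2})/C_1$, and fix $0<\gamma<\min\{\eta,\log\Lambda\}$. When $\theta_0\mapsto\theta_k$ is an increasing diffeomorphism of $R$, define, for functions $\psi$ of $\theta_0$,
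$$[\psi]_k=\sup|d\psi/d\theta_k|+\kappa\sup|d^2\psi/d\theta_k^2|.$$
We claim that for all $k\ge1$ this map is such a diffeomorphism, and
$$[(z_k,\tau_k)]_k\le e^{-\gamma N_k},\qquad [\ell_k]_k\le N_k^K. \tag{2.9}$$
For $k=1$ this follows from Part 2, since $z_0,\tau_0,\ell_0$ are constant and $\theta_1-\theta_0$ has $C^2$ norm at most $\epsilon_0$.

Assume the claim for $k$. By the chain rule, the four terms containing $\chi_k$ have seminorm at most $C\epsilon_kN_k^{2K}$, and $[G_k]_k\le CN_k^{K-1}$. Hence
$$\Lambda^2\le\frac{d\theta_{k+1}}{d\theta_k}\le C_1,\qquad \Big|\frac{d^2\theta_{k+1}}{d\theta_k^2}\Big|\le C_1. \tag{2.10}$$
It follows that $[\psi]_{k+1}\le(\Lambda^{-2}+\kappa C_1)[\psi]_k=\Lambda^{-1}[\psi]_k$. Therefore
$$[(z_{k+1},\tau_{k+1})]_{k+1}\le\Lambda^{-1}\big(e^{-\gamma N_k}+C\epsilon_kN_k^{2K}\big)\le e^{-\gamma N_{k+1}},$$
$$[\ell_{k+1}]_{k+1}\le\Lambda^{-1}\big(N_k^K+CN_k^{K-1}\big)\le N_{k+1}^K.$$
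This proves (2.9).

By periodicity, $[0,2\pi]$ splits into $2^{k-1}$ intervals, on each of which $\theta_k$ increases by $2\pi$. On such an interval $\theta_j$ varies by at most $2\pi\Lambda^{j-k}$ for $1\le j\le k$. By (2.10), $\log(d\theta_k/d\theta_0)$ then varies by at most a constant. Together with (2.9), this gives:

(P) *Conditionally on each of these intervals, $\theta_k$ has density at most $C$, and $|h(x_k)-\tilde h|\le Ce^{-\gamma N_k}$ for a number $\tilde h\in H$ depending only on the interval.*

*Part 4: probability estimates.* Let $\mathcal G$ be the event that $|\Gamma_{h(x_k)}(\theta_k)|\ge2\mu_k$ for all $k\ge0$. By (P) and (2.7), it fails with probability at most $C\sum_kN_k^{-2}\le C/N$.

Put $X_k=\operatorname{Re}\ell_k$ and $\bar\rho=\rho(u,h(\bar x))$. Fix $k\ge1$, let $m=\lceil N_k^{9/10}\rceil$, and take $\tilde h$ from (P). For $j\le m$, (2.8) gives
$$|h(x_{k+j})-\tilde h|\le Ce^{-\gamma N_k},\qquad |\theta_{k+j}-T_{\tilde h}^j(\theta_k)|\le CC_1^{\,m}e^{-\gamma N_k}\le e^{-\gamma N_k/2}.$$
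On $\mathcal G$ we have $|Q_{h(x_{k+j})}(\theta_{k+j})|\ge\mu_{k+j}/C$. So $X_{k+j+1}-X_{k+j}$ differs from $\log|Q_{\tilde h}(T^j_{\tilde h}\theta_k)|$ by an amount exponentially small in $N_k$. The difference $\log\rho(u,\tilde h)-\log\bar\rho$ is also exponentially small, because (1.4) is positive and Hölder continuous on $H$. By (P), (2.3) and Chebyshev's inequality, the probability that $\mathcal G$ holds and
$$|X_{k+m}-X_k-m\log\bar\rho|\le m^{15/16}+1 \tag{2.11}$$
fails is at most $Cm^{-1/8}$.

Apply this to consecutive blocks, with $k_1=1$, $m_i=\lceil N_{k_i}^{9/10}\rceil$ and $k_{i+1}=k_i+m_i$. The total failure probability is at most
$$C\sum_im_i\cdot m_i^{-9/8}\le C\sum_kN_k^{-81/80}\le CN^{-1/80}.$$

Suppose now that $\mathcal G$ and all the inequalities (2.11) hold. Then $X_1=-N+O(\log N)$, and the errors in (2.11) up to the block containing $k$ add up to $O(N_k^{1-9/160})$. The increments of $X$ are bounded above by a constant. So for $k_i\le k\le k_{i+1}$,
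$$X_{k_{i+1}}-Cm_i\le X_k\le X_{k_i}+Cm_i.$$
Hence $|X_k+N-k\log\bar\rho|\le N_k^{19/20}$ for every $k$.

Finally, on $\mathcal G$ we have $\chi_j=1$ whenever $|\exp\ell_j|\le\epsilon_j^4$. Under the hypothesis on the first $k$ iterates, induction shows that (2.8) agrees with the Algorithm up to time $k$. This proves (2.5). ∎

## 3 Convergence and divergence

**Theorem 3.1.** *Let $f=\frac12F^2$ with $F$ affine and $h=t\|\nabla F\|^2>1$. Let $F(x_0)\ne0$ and let $d_0$ be random. Almost surely the algorithm generates an infinite sequence, and*
$$\lim_{k\to\infty}\|g_k\|^{1/k}=\rho(u,h). \tag{3.1}$$
*If $\rho(u,h)<1$, then $x_k$ converges to a minimizer. If $\rho(u,h)>1$, then $f(x_k)\to\infty$. In particular, almost surely:*

*(i) PRP converges for $1<h<2$ and diverges for $h>2$;*

*(ii) LS converges for $1<h<4$ and diverges for $h>4$;*

*(iii) the member $u\in(0,1)$ converges for $2/u\le h<4/u$ and diverges for $h>4/u$.*

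**Proof.** Write $d_0=-F(x_0)\|a\|(\nu\cos\theta+\omega\sin\theta)$ and fix the unit vector $\omega\perp\nu$. Except for finitely many $\theta\in[0,2\pi]$, we have $D_0\ne0$ and $F(x_1)\ne0$. The functions $Q_h$ and $1-uh\cos^2\theta$ have finitely many zeros in a period, and only countably many orbits of $T_h$ meet them. For all other $\theta$, Lemma 2.2 gives an infinite sequence with
$$\log|F(x_{k+1})|=\log|F(x_1)|+k\log\rho(u,h)+\sum_{j=0}^{k-1}\varphi_h(T_h^j\theta).$$
By Birkhoff's ergodic theorem, the last sum divided by $k$ converges for almost every $\theta$. By (2.3) the limit is zero, which proves (3.1). If $\rho<1$, then $\sum\|s_k\|<\infty$ by Lemma 2.2. Statements (i)–(iii) follow from (1.5). ∎

For example, given any $h>4$, the member $u=2/h$ converges at rate $\frac12$ on these quadratics, while PRP, LS and gradient descent with the same $t$ all diverge.

**Theorem 3.2.** *Let Assumption A hold, let $d_0$ be random, and put $\rho^*=\rho(u,h(x^*))$. Fix $\varepsilon\in(0,1)$. For every $x_0$ sufficiently close to $x^*$ with $F(x_0)\ne0$, the following holds with probability at least $1-\varepsilon$.*

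*(i) If $\rho^*<1$, the algorithm generates an infinite sequence converging to a point $\bar x$ with $F(\bar x)=0$ and $\|\bar x-x^*\|<\varepsilon$, and*
$$\lim_{k\to\infty}\|g_k\|^{1/k}=\rho(u,h(\bar x)).$$

*(ii) If $\rho^*>1$, then $\|g_k\|\ge\|g_0\|^{\varepsilon}$ for some $k=O(\log(1/\|g_0\|))$.*

**Proof.** We work on the event in Lemma 2.4 and write $\bar\rho=\rho(u,h(\bar x))$. As $x_0\to x^*$, we have $N\to\infty$. By (2.5) with $k=0$, also $\bar x\to x^*$ and $\bar\rho\to\rho^*$, uniformly on that event.

(i) Take $\eta=\frac18\min\{1,|\log\rho^*|\}$. For $x_0$ near $x^*$ we have $\log\bar\rho\le-6\eta$. Whenever (2.5) holds,
$$\log|F(x_k)|\le-6\eta N_k+N_k^{19/20}\le-4\eta N_k.$$
By induction, (2.5) holds for every $k$, and the conclusions follow.

(ii) Take $\eta=\varepsilon/(16+16/\log\rho^*)$ and $k^*=\lceil2N/\log\rho^*\rceil$. Then $\epsilon_j^4\ge e^{-\varepsilon N/2}$ for $j\le k^*$. So Lemma 2.4 applies up to time $k^*$, or up to the first time at which $|F(x_k)|>e^{-\varepsilon N/2}$ if that is earlier.

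If there were no such time $k\le k^*$, then (2.5) would give $\log|F(x_{k^*})|\ge N-o(N)>0$, a contradiction. At the first such time, $x_k$ is near $x^*$ and $|F(x_k)|>|F(x_0)|^{\varepsilon/2}$. Since $\|g\|=\|a\||F|$, the claim follows for large $N$. ∎

Part (ii) shows growth from $\|g_0\|$ to an arbitrarily small positive power of $\|g_0\|$. For nonquadratic $f$ it does not exclude later convergence, for instance to another minimizer.

## 4 Examples

The random first direction serves to leave the repelling fixed angle $\theta=0$. The first example shows that the function itself can do this.

**Example 1.** Let $\Sigma=\{0\}\times[-2,0]\subset R^2$ and $f(x)=\frac L2\operatorname{dist}(x,\Sigma)^2$. This function is convex, its gradient is $L$-Lipschitz, and its level sets are bounded, so it satisfies the assumptions of [1]. Put $h=tL$. Gradient descent multiplies the first coordinate by $1-h$, and therefore diverges from almost every point when $h>2$.

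**Theorem 4.1.** *In Example 1, let $h>1$, $\rho(u,h)<1$ and $d_0=-g_0$. There is a set of initial points of positive Lebesgue measure from which the algorithm converges to a minimizer and (3.1) holds.*

**Proof.** Write $x=(p,q)$ and take $x_0=r(\cos\theta,\sin\theta)$, with $0<\theta<\pi/2$ and $r$ small. Then $x_1=(1-h)x_0$ lies in the strip $-2<q<0$, where $f=\frac L2p^2$. The first component of $g$ is $Lp$ everywhere. By (2.1), the formulas of Lemma 2.2 therefore apply from $k=1$, with angles $\theta_k=T_h^{k-1}(\theta)$, as long as the iterates remain in the strip. These formulas define a formal orbit for every $\theta$. We show that it stays in the strip for a set of angles of positive measure.

Let $\cos^2\theta^*=1/(2h)$. At this angle $w=\frac12(1-i\tan\theta^*)$. Hence $T_h(\pm\theta^*)\equiv\mp\theta^*\pmod\pi$ and $Q_h(\pm\theta^*)=u/2$. The formal orbit of $\theta^*$ has $q_1^*<0$ and
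$$q_k^*=q_1^*\Big(1+\big(1-\tfrac u2\big)\sum_{j=0}^{k-2}\big(-\tfrac u2\big)^j\Big)\in[2q_1^*,\,q_1^*].$$

Since $\rho<1$, the proof of Theorem 3.1 shows that $W(\theta)=\sum_{j\ge0}\prod_{i<j}|Q_h(T_h^i\theta)|$ is finite almost everywhere. Choose $W_0$ such that the periodic set $\{W\le W_0\}$ has positive measure. For every $m$, the set
$$E_m=\{\theta:\ |\theta_m-\theta_m^*|\le\pi,\ W(\theta_m)\le W_0\}$$
then has positive measure.

For $\theta\in E_m$ and $j\le m$, (2.2) gives $|\theta_j-\theta_j^*|\le\pi\Lambda^{j-m}$ for some $\Lambda>1$. So all but a bounded number of the factors $|Q_h(\theta_j)|$, $j<m$, are at most $\frac34$. Consequently, with $C$ independent of $m$,
$$\|s_j\|\le Cr\big(\tfrac34\big)^j\quad(j\le m),\qquad \sum_{j\ge m}\|s_j\|\le CW_0r\big(\tfrac34\big)^m.$$
Each fixed step depends continuously on $\theta$, and $E_m$ shrinks to $\theta^*$. Hence these orbits approach the orbit of $\theta^*$, uniformly in $k$, as $m\to\infty$. For large $m$ they satisfy $3q_1^*\le q_k\le q_1^*/2$ for all $k\ge1$.

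By homogeneity, the same $m$ works for every $r$. For small $r$ the orbits stay in the strip. Removing the null set of exceptional angles in the proof of Theorem 3.1 completes the argument. ∎

**Example 2.** Let $f(p,q)=\frac12(pq-1)^2$ and $t=\frac32$. Every minimizer has $h=\frac32(p^2+q^2)\ge3$, so it is linearly unstable for gradient descent, and Theorem 3.2(ii) applies to PRP. By Theorem 3.2(i), LS started near $(1,1)$ with a random direction converges with probability close to one, at a rate close to $\frac34$.

**Example 3.** The rank-one hypothesis cannot simply be dropped. For $f=\frac L2\|x\|^2$, $u=1$ and any $d_k\neq0$,
$$f(x_{k+1})-f(x_k)=t\Big(\frac{tL}2-1\Big)\frac{(g_k^Td_k)^2}{\|d_k\|^2}.$$
Thus LS never decreases this function when $tL\ge2$.

Table 1 evaluates (1.4) for the three values of $u$ tested in [1]. Entries below one mean convergence in Theorem 3.1.

**Table 1.** Rates on rank-one quadratics, rounded to three decimals

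| $h$ | gradient descent | $u=0$ (PRP) | $u=0.5$ | $u=1$ (LS) |
|---|---|---|---|---|
| 1.5 | 0.500 | 0.667 | 0.563 | 0.375 |
| 2.5 | 1.500 | 1.200 | 0.744 | 0.625 |
| 3.5 | 2.500 | 1.429 | 0.438 | 0.875 |
| 5 | 4.000 | 1.600 | 0.625 | 1.250 |
| 7 | 6.000 | 1.714 | 0.875 | 1.750 |
| 9 | 8.000 | 1.778 | 1.125 | 2.250 |

## 5 Conclusions

Over all smooth functions, no member of the family with the step (1.3) and no line search can be guaranteed to converge when $tL\ge2$. At a hypersurface of minimizers with rank-one Hessian and $h>1$, typical runs are instead governed by the explicit rate (1.4). The upper stability limit is then $4$ for LS and $4/u$ for the intermediate members, and Theorem 3.1 shows that these limits cannot be raised. The borderline case $\rho=1$ and general Hessians of higher rank are not treated here.

## References

[1] C. Hu, B. Zhang, W. Shi. *A family of conjugate gradient methods*, Advanced Modeling and Optimization.

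[2] L. Grippo, S. Lucidi. *A globally convergent version of the Polak–Ribière conjugate gradient method*, Mathematical Programming, (1997), 78, 375–391.

[3] Z.J. Shi, J. Shen. *Convergence of Liu–Storey conjugate gradient method*, European Journal of Operational Research, (2007), 182, 552–560.

[4] J. Sun, J. Zhang. *Global convergence of conjugate gradient methods without line search*, Annals of Operations Research, (2001), 103, 161–173.

[5] X. Chen, J. Sun. *Global convergence of a two-parameter family of conjugate gradient methods without line search*, Journal of Computational and Applied Mathematics, (2002), 146, 37–45.

[6] C. Labat, J. Idier. *Convergence of conjugate gradient methods with a closed-form stepsize formula*, Journal of Optimization Theory and Applications, (2008), 136, 43–60.

[7] L.E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. *Convergence rates for gradient descent on the edge of stability in overparametrised least squares*, (2025), arXiv:2510.17506.

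[8] L. Pronzato, H.P. Wynn, A.A. Zhigljavsky. *Dynamical Search*, Chapman & Hall/CRC, (2000).

[9] J.C. Alexander, J.A. Yorke, Z. You, I. Kan. *Riddled basins*, International Journal of Bifurcation and Chaos, (1992), 2, 795–813.

[10] D. Chemnitz, M. Engel. *Characterizing dynamical stability of stochastic gradient descent in overparameterized learning*, (2024), arXiv:2407.20209.
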